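\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\MP}{\mathcal{M}_{PEV}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Generic Identifiability of Total Causal Effects\\ under Partial Homoscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data from a linear Gaussian structural causal model do not determine the effect of an intervention when the causal ordering is unknown. Strieder and Drton showed that one assumption changes this: if cause and response have the same error variance, the total causal effect is generically identifiable. Their proof combines the dimension theory of irreducible varieties with a classification of equivalent models due to Wu and Drton. We give a short, self-contained proof that needs neither. Differentiating the Cholesky decomposition once expresses the total effect through the covariance matrix and the normal direction of the model, by a formula that is the same for all causal orderings. Two models therefore cross transversally wherever they disagree about the effect, and the implicit function theorem gives the result.
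\end{abstract}

\section{Introduction}
\label{sec:intro}

Structural causal models describe both the joint distribution of a set of variables and its response to interventions \citep{Pearl}. When only the joint distribution is observed, several models may fit it equally well and yet predict different responses. For linear Gaussian models with unrestricted error variances, every causal ordering fits every covariance matrix.

Constraints on the error variances reduce this ambiguity. Peters and B\"uhlmann \citep{PB} showed that a variance common to all errors determines the causal graph, and Chen, Drton and Wang \citep{CDW} derived this by ordering conditional variances. Wu and Drton \citep{WD} allowed groups of equal variances and determined when two graphs define the same model; see \citep{BKMS} for the geometry of these and related models. Building on \citep{WD}, Strieder and Drton \citep[Theorem 3.3]{SD} proved that equality of just two error variances, those of cause and response, identifies the total causal effect for almost every distribution in the model. Their argument reduces the claim, by irreducibility, to the equivalence theorem of \citep{WD}, which carries the main work. It is the only earlier proof we know.

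In this paper, we prove their theorem directly. Each causal ordering defines a hypersurface of covariance matrices (Section \ref{sec:back}), and we show that the total effect can be read off from the normal to this hypersurface. Orderings that disagree about the effect thus have different normals, which confines the disagreement to a set of smaller dimension (Section \ref{sec:proof}). The proof uses one derivative and the implicit function theorem. It needs no algebraic geometry, no graphical criteria and no case distinctions. Section \ref{sec:compare} compares it with the earlier proof and recovers, as a corollary, the fact that \citep{SD} imports from \citep{WD}.

The ingredients have precedents. The derivative of the Cholesky decomposition is standard \citep[see, e.g.,][]{Murray}. Evans \citep{Evans} compares causal models through their tangent spaces, and Drton, Hollering and Wu \citep{DHW} separate fully homoscedastic models through the matroids of their Jacobians. Recovering structural coefficients from eigenvectors is familiar from identification through heteroskedasticity \citep{Rigobon,Milunovich}, which requires a second covariance matrix. Our observation is that the normal of the model can take the place of that second matrix.

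\section{Background}
\label{sec:back}

This section fixes notation for the setting of \citep{SD} and states what has to be proved. Throughout, $d\geq2$, and $i\neq j$ index the cause and the response.

\subsection{Linear Models and Total Causal Effects}

A linear Gaussian structural causal model (SCM) for $X=(X_1,\dots,X_d)^T$ is a system
\[
X=BX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \Omega=\diag(\omega_1,\dots,\omega_d),\quad \omega_k>0,
\]
where $B=(\beta_{k,l})$ has $\beta_{k,l}=0$ unless $l\to k$ is an edge of a directed acyclic graph (DAG). Coefficients may vanish and every DAG is contained in a complete one, so all such systems arise from the finite set $\mathcal G(d)$ of complete DAGs. A graph $G\in\mathcal G(d)$ is a total ordering of the nodes, and the parents $p(k)=p_G(k)$ of a node $k$ are its predecessors. We call a matrix \emph{$G$-triangular} if it is lower triangular when its rows and columns are listed in this ordering.

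The matrix $A:=I_d-B$ is $G$-triangular with unit diagonal. Since $AX=\varepsilon$, the covariance matrix $\Sigma$ of $X$ satisfies
\begin{equation}\label{eq:chol}
A\Sigma A^T=\Omega .
\end{equation}
This is the Cholesky decomposition. For each $G$ and each $\Sigma$ in the cone $\PD(d)$ of positive definite matrices, it has exactly one solution $(A,\Omega)$: regressing $X_k$ on $X_{p(k)}$ gives the $k$th row of $B$, the residual $\varepsilon_k$ and its variance $\omega_k$. The solution is a smooth, rational function of $\Sigma$. Hence the $\omega_k$ and the free entries of $B$ are smooth global coordinates on $\PD(d)$, which has dimension $m:=d(d+1)/2$.

The \emph{total causal effect} $\mathcal C(i\to j)$ is the derivative of $\E[X_j\mid \mathrm{do}(X_i=x)]$ with respect to $x$. In $X=A^{-1}\varepsilon$, the intervention amounts to replacing $\varepsilon_i$ by $x-\sum_{l\in p(i)}\beta_{i,l}X_l$, and the sum does not depend on $x$. Thus the effect that $G$ assigns to $\Sigma$ is
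\begin{equation}\label{eq:effect}
\varphi(G,\Sigma)=(A^{-1})_{j,i}.
\end{equation}
This equals $\mathrm{Cov}(X_j,\varepsilon_i)/\mathrm{Var}(\varepsilon_i)=\mathrm{Cov}(X_j,X_i\mid X_{p(i)})/\mathrm{Var}(X_i\mid X_{p(i)})$, the expression used in \citep{SD}.

\subsection{Partial Homoscedasticity and Generic Identifiability}

\emph{Partial homoscedasticity} is the assumption $\omega_i=\omega_j$. With the error variances computed from $G$ and $\Sigma$ by \eqref{eq:chol}, put
\[
f_G(\Sigma):=\log\omega_i-\log\omega_j,\qquad \MP(G):=\{\Sigma\in\PD(d): f_G(\Sigma)=0\}.
\]
The model space is $\MP:=\bigcup_{G\in\mathcal G(d)}\MP(G)$. Each $\MP(G)$ is a hypersurface, with the $m-1$ coordinates that remain after dropping $\omega_j$. We call a subset of $\MP$ \emph{null} if its intersection with every $\MP(G)$ has Lebesgue measure zero in these $m-1$ coordinates or, equivalently, if it has surface measure zero.

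For $G,H\in\mathcal G(d)$, let
\[
\Ex(G,H):=\{\Sigma\in\PD(d): f_G(\Sigma)=f_H(\Sigma)=0,\ \ \varphi(G,\Sigma)\neq\varphi(H,\Sigma)\}.
\]
The finite union $\Ex:=\bigcup_{G,H}\Ex(G,H)$ is the set of covariance matrices in $\MP$ that do not determine the effect. The effect is \emph{generically identifiable} if $\Ex$ is null.

\section{Identifiability from Normal Directions}
\label{sec:proof}

This section contains the complete proof. We first express the effect through the gradient of $f_G$ and then compare two orderings.

\subsection{A Gradient Formula for the Total Effect}

Fix $G$ and differentiate \eqref{eq:chol} in a symmetric direction $\dot\Sigma$. Using $\Sigma A^T=A^{-1}\Omega$, we get
\[
\dot\Omega=A\dot\Sigma A^T+\dot AA^{-1}\Omega+(\dot AA^{-1}\Omega)^T .
\]
The matrix $\dot A$ is $G$-triangular with zero diagonal, hence so is $\dot AA^{-1}\Omega$. Therefore $\dot\omega_k=(A\dot\Sigma A^T)_{k,k}$ for all $k$. With the standard basis vectors $e_k$ and $D:=e_ie_i^T-e_je_j^T$, this gives
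\[
\dot f_G=\frac{\dot\omega_i}{\omega_i}-\frac{\dot\omega_j}{\omega_j}=\tr\big(A^T\Omega^{-1}DA\,\dot\Sigma\big).
\]
So the gradient of $f_G$, for the trace inner product on symmetric matrices, is $\nabla f_G=A^T\Omega^{-1}DA$. Using $\Sigma A^T=A^{-1}\Omega$ again,
\begin{equation}\label{eq:T}
T_G:=\Sigma\,\nabla f_G(\Sigma)=A^{-1}DA,\qquad\text{and hence}\qquad
\tfrac12\big(T_G+T_G^2\big)=A^{-1}e_ie_i^TA,
\end{equation}
because $\frac12(D+D^2)=e_ie_i^T$. As $A$ is $G$-triangular with unit diagonal, the first matrix in \eqref{eq:T} has the same diagonal as $D$, and the second has $(j,i)$ entry $(A^{-1})_{j,i}$. By \eqref{eq:effect}, every $G\in\mathcal G(d)$ and $\Sigma\in\PD(d)$ thus satisfy
\begin{equation}\label{eq:key}
(T_G)_{i,i}=1\qquad\text{and}\qquad \varphi(G,\Sigma)=\tfrac12\big(T_G+T_G^2\big)_{j,i}.
\end{equation}

\subsection{Intersections of Two Models}

Let $\Sigma\in\Ex(G,H)$. By \eqref{eq:key}, the gradients $\nabla f_G$ and $\nabla f_H$ at $\Sigma$ are nonzero. Suppose that $\nabla f_G=\lambda\nabla f_H$ for a scalar $\lambda$, so that $T_G=\lambda T_H$. The first identity in \eqref{eq:key} forces $\lambda=1$, and the second then gives $\varphi(G,\Sigma)=\varphi(H,\Sigma)$, a contradiction. Hence the two gradients are linearly independent at every point of $\Ex(G,H)$.

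Now $\Ex(G,H)$ is the common zero set of $f_G$ and $f_H$ in the open set where $\varphi(G,\cdot)\neq\varphi(H,\cdot)$. By the implicit function theorem, it is empty or a smooth submanifold of dimension $m-2$. In either case it is null, and so is the finite union $\Ex$. This proves the following result, whose first assertion is Theorem 3.3 of \citep{SD}.

\begin{theorem}\label{thm:main}
In a linear Gaussian SCM with unknown DAG and $\omega_i=\omega_j$, the total causal effect $\mathcal C(i\to j)$ is generically identifiable. More precisely, any two of the $(m-1)$-dimensional models $\MP(G)$ cross transversally at every common point to which they assign different effects, and the exceptional set $\Ex$ is a finite union of smooth submanifolds of dimension $m-2$.
\end{theorem}

The exceptional set need not be empty, as Strieder and Drton showed with an example found by computer algebra \citep[Example 3.4]{SD}. The following one can be checked by hand.

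\begin{example}
Let $d=3$ and $(i,j)=(1,2)$. The two systems
\begin{align*}
X_1&=\varepsilon_1, & X_2&=X_1+\varepsilon_2, & X_3&=X_2+\varepsilon_3, & \Omega&=\diag(3,3,2),\\
X_3&=\varepsilon_3, & X_2&=\tfrac34X_3+\varepsilon_2, & X_1&=\tfrac12X_2+\varepsilon_1, & \Omega&=\diag(\tfrac32,\tfrac32,8),
\end{align*}
both have $\omega_1=\omega_2$ and covariance matrix
\[
\Sigma=\begin{pmatrix}3&3&3\\3&6&6\\3&6&8\end{pmatrix}.
\]
The effect $\mathcal C(1\to2)$ is $1$ in the first system and $0$ in the second. Appending independent variables and applying Theorem \ref{thm:main} shows that $\Ex$ has dimension exactly $m-2$ for every $d\geq3$.
\end{example}

\section{Comparison with the Algebraic Proof}
\label{sec:compare}

The proof in \citep{SD} has two steps. First, the models $\MP(G)$ are irreducible, so two of them coincide or meet in lower dimension. Second, by \citep[Theorem 4.1]{WD}, they coincide only if the two graphs give $i$ the same parents and give $j$ the same parents. That theorem treats arbitrary DAGs and arbitrary groups of equal variances. The part needed for complete DAGs rests on a classification of the pairs of conditioning sets that make two conditional variances agree throughout a model \citep[Theorem 3.3]{WD}, which in turn uses the trek rule and specially chosen parameter values.

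In Section \ref{sec:proof}, the computation \eqref{eq:T} replaces this classification. Since it applies at every point, irreducibility is not needed either. It also gives more: an explicit formula for the effect, and transversality, which does not follow from a dimension count. The statement about parent sets is now a consequence of the same computation.

\begin{corollary}\label{cor:parents}
Let $G,H\in\mathcal G(d)$ satisfy $p_G(i)\neq p_H(i)$ or $p_G(j)\neq p_H(j)$. Then $\MP(G)\cap\MP(H)$ is null. In particular, the two models are distinct.
\end{corollary}

See Appendix \ref{apd:parents} for the proof. If one wants only that $\Ex$ is null, the algebraic route can also be made short and self-contained. Appendix \ref{apd:edge} does this, using a device from \citep{WD}.

\section{Conclusion}
\label{sec:conclusion}

Equal error variances for cause and response identify the total effect because the normal of the model, multiplied by $\Sigma$, is $A^{-1}DA$. This matrix has the simple eigenvalue $1$, with the vector $A^{-1}e_i$ of total effects of $X_i$ as an eigenvector. Identifiability can therefore fail only where two models cross at a nonzero angle.

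As in \citep{SD}, genericity here refers to the whole model space $\MP$, which contains the distributions of all sparse DAGs. Genericity within the smaller model of one fixed sparse DAG is a separate question, for which the results of \citep{WD} remain the natural tool.

\appendix

\section{Proof of Corollary \ref{cor:parents}}
\label{apd:parents}

\begin{proof}
The claim is symmetric in $i,j$ and in $G,H$, so we may assume that there is a node $k\in p_G(i)\setminus p_H(i)$. The points of $\MP(G)\cap\MP(H)$ at which $\nabla f_G$ and $\nabla f_H$ are linearly independent form a null set, by the implicit function theorem. At the remaining points, $T_G=T_H$ by the first identity in \eqref{eq:key}. By \eqref{eq:T}, the $i$th row of $\frac12(T_G+T_G^2)$ is the $i$th row of $A$. Hence $G$ and $H$ give the same value of $\beta_{i,k}$ at these points, and this value is zero because $k\notin p_H(i)$. Since $\beta_{i,k}$ is one of the coordinates of $\MP(G)$, the remaining points also form a null set.
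\end{proof}

\section{A Variant without Derivatives}
\label{apd:edge}

We give a second proof of the first assertion of Theorem \ref{thm:main}. The idea of testing a variance identity on a model with one nonzero coefficient is due to Wu and Drton \citep[proof of Theorem 3.2]{WD}. We add only that, for two complete DAGs, one such test covers all cases.

\begin{proof}
If $p_G(i)=p_H(i)$, then $\Ex(G,H)$ is empty by the expression following \eqref{eq:effect}. Otherwise there are nodes $u,v$, one of which is $i$, such that $u$ precedes $v$ in $G$ and $v$ precedes $u$ in $H$. Consider the point of $\MP(G)$ with $\Omega=I_d$, $\beta_{v,u}=1$ and all other coefficients zero. There, $\mathrm{Var}(X_u)=\mathrm{Cov}(X_u,X_v)=1$ and $\mathrm{Var}(X_v)=2$, while every other variable is standard normal and independent of the rest. The error variances $\omega^H_k$ computed in the ordering $H$ are thus $2$ at $v$, $\frac12$ at $u$, and $1$ elsewhere. As $i\in\{u,v\}$, we have $\omega^H_i\neq\omega^H_j$.

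So $\omega_i^H-\omega_j^H$ is a nonzero rational function of the coordinates of $\MP(G)$, and it vanishes on $\Ex(G,H)$. The zero set of a nonzero real polynomial has Lebesgue measure zero \citep{Okamoto}. Applied to the numerator, this shows that $\Ex(G,H)$ is null, and hence so is $\Ex$.
\end{proof}

\end{document}
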